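# Approximation thresholds for covering with polytopes defined by nearly totally unimodular matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be the integer hull of a bounded polyhedron $\{x \mid Ax\le b\}\subseteq\mathbb R^n_+$, where $A$ is given as a nearly totally unimodular matrix and $b$ is integer. Gijswijt showed that one can decide in polynomial time whether a vector $d$ is the sum of $k$ integer vectors in $P$. We determine how much of this survives when the $k$ vectors only have to cover $d$, a problem that is solvable exactly for totally unimodular $A$.

The largest part of $d$ that $k$ vectors can cover is approximable within a factor $(3-\sqrt2)/2\approx0.793$. The least number of vectors that cover $d$ is approximable within a factor $2$. Unless $\mathrm P=\mathrm{NP}$, neither constant can be improved, even if $A$ is a circular-ones matrix up to the signs of its rows.

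We also show that maximum coverage is NP-hard in Gijswijt's three applications: proper circular-arc graphs and smart antennas (with two distinct weights and $k$ part of the input), and edge colouring of nearly bipartite graphs (with $k=2$). With equal weights, the first two are solvable in polynomial time.

**Keywords:** integer decomposition, nearly totally unimodular, circular-ones matrix, maximum coverage, hardness of approximation, cyclic scheduling.

## 1 Introduction

Amaldi, Capone and Malucelli [2] raised two questions about a smart antenna that serves users placed on a circle. Which users of largest total priority can be served in one time slot? How many slots are needed to serve everyone? They solved the first problem, and Gijswijt [12] solved the second. Between the two lies the problem faced by an overloaded antenna: serve users of largest total priority in $k$ slots. We ask whether the method of [12] extends to problems of this kind.

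A matrix is *nearly totally unimodular* if it has the form $A=\tilde A+ca^{\mathsf T}$, with $c$ integer and $\binom{\tilde A}{a^{\mathsf T}}$ totally unimodular. Throughout, $A$ is given in this form, $b$ is an integer vector, and $\{x\mid Ax\le b\}$ is a bounded subset of $\mathbb R^n_+$ with nonempty integer hull $P$. The main theorem of [12] says that every integer vector in $kP$ is a sum of $k$ integer vectors in $P$. Such a sum, written with multiplicities, can be found in polynomial time.

Given demands $d\in\mathbb Z^n_+$ and weights $w\in\mathbb Q^n_+$, put

$$f(x):=\sum_{j=1}^n w_j\min\{d_j,x_j\}. \tag{1}$$

**Coverage problem.** *Given $k\ge1$, find integer vectors $x^1,\dots,x^k\in P$ that maximize $f(x^1+\dots+x^k)$.*

**Cover problem.** *Find the fewest integer vectors in $P$, repetitions allowed, whose sum is at least $d$.*

For example, the integer vectors in $P$ may be the admissible work patterns on a cyclic timetable, and $d$ the staff required in each period. If $A$ is totally unimodular, both problems are solved exactly by linear programming and the theorem of Baum and Trotter [6].

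In Section 2 we approximate the two problems within factors $(3-\sqrt2)/2$ and $2$. Section 3 contains our main result: improving either factor is NP-hard, even for systems of upper and lower bounds on circular intervals. The same construction shows, with no complexity assumption, that the two constants are the exact integrality gaps of the relaxation we use. In Section 4 we return to the applications of [12]. The lower bounds of Section 3 use rows of both signs. For the applications we prove NP-hardness only, and we do not determine their approximation thresholds.

Two limits of the theorem in [12] were known. Bader, Hildebrand, Weismantel and Zenklusen [5] observed that integer decomposition fails for perturbations of rank two. Gijswijt and Regts [13], who showed that the summands can be taken affinely independent, noted that the intersection of $P$ with an integer box need not be integer. Our bounds concern rank one, and measure the loss exactly. They also show that integer decomposition can fail for coordinate projections of $P$, unlike in the totally unimodular case [13, 19].

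Several ingredients are borrowed. Independent rounding, which alone would give $3/4$ here, and taking the best of several roundings are familiar from Goemans and Williamson [14]. The factor $2$ comes from the doubling argument that Gaur, Ibaraki and Krishnamurti [11] used for rectangle stabbing (see [7] for its tightness there). Testing labels by complementary sets is due to Lund and Yannakakis [15] and Feige [9]. The main new step is to carry out such tests with difference constraints alone, by averaging over translates in a large box.

We write $[i,j]:=\{i,i+1,\dots,j\}$ and $t_+:=\max\{t,0\}$. The characteristic vector of a set $Z$ is $\chi^Z$, and $x(Z):=x^{\mathsf T}\chi^Z$. We fix

$$\ell:=\frac{\sqrt2-1}{2},\qquad\text{so that}\quad 4\ell^2+4\ell=1\quad\text{and}\quad 1-\ell=\frac{3-\sqrt2}{2}. \tag{2}$$

## 2 Rounding

For an integer $s$, let $P_s:=\{x\in P\mid a^{\mathsf T}x=s\}$. By total unimodularity,

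$$P_s=\{x\mid \tilde Ax\le b-sc,\ a^{\mathsf T}x=s\}$$

(see [12, Proposition 1]). The first half of the next proposition is the real version of a step in [12].

**Proposition 1.** *Let $x\in kP$ satisfy $a^{\mathsf T}x=qk+r$ for integers $q$ and $0\le r<k$. Then $x=y+z$ with $y\in rP_{q+1}$ and $z\in(k-r)P_q$, where $y=0$ if $r=0$. Moreover, the relaxation*

$$\max\{f(x)\mid x\in kP,\ a^{\mathsf T}x\in\mathbb Z\} \tag{3}$$

*can be solved in polynomial time.*

*Proof.* A vertex of $\{x\in P\mid q\le a^{\mathsf T}x\le q+1\}$ either lies on one of the two bounding hyperplanes or is a vertex of $P$, and hence integer. In both cases it belongs to $P_q\cup P_{q+1}$. So $x/k$ is in the convex hull of $P_q\cup P_{q+1}$. The value of $a^{\mathsf T}x$ forces $P_{q+1}$ to have coefficient $r/k$.

It follows that $g(h):=\max\{f(x)\mid x\in kP,\ a^{\mathsf T}x=h\}$ can be computed, for integer $h$, by a linear program in $y$ and $z$. The function $g$ is concave. Its domain is found by optimizing $a^{\mathsf T}x$ over $Ax\le b$, rounding inwards and multiplying by $k$. Binary search on the differences $g(h+1)-g(h)$ now finds the best integer $h$. $\square$

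We will round a solution of (3) in three ways. The following inequality shows that they cannot all be bad.

**Proposition 2.** *For every $\rho\in(0,1)$ there are $p_1,p_2,p_3\ge0$ with sum $1$ such that, for all real $\eta$ with $0\le\eta\le1$,*

$$p_1\,\eta(1-\eta)+p_2\,\frac{(\rho-\eta)_+}{\rho}+p_3\,\frac{(\eta-\rho)_+}{1-\rho}\le\ell. \tag{4}$$

*Proof.* First suppose $|1-2\rho|\le2\ell$, and put $v:=\rho(1-\rho)$. The three numbers

$$1,\qquad \rho(2\ell+1-2\rho),\qquad(1-\rho)(2\ell-1+2\rho)$$

are nonnegative and have sum $4v+2\ell$. Take the $p_i$ proportional to them. Since $\eta(1-\eta)=v+(1-2\rho)(\eta-\rho)-(\eta-\rho)^2$, the left side of (4) equals

$$\frac{v+2\ell|\eta-\rho|-(\eta-\rho)^2}{4v+2\ell}\le\frac{v+\ell^2}{4v+2\ell}.$$

This is at most $\ell$, because (2) gives $\ell(4v+2\ell)-v-\ell^2=\ell^2(1-4v)\ge0$.

If $\rho<\frac12-\ell$, use the numbers $p_i$ found for $\frac12-\ell$. They have $p_3=0$, and $(\rho-\eta)_+/\rho$ is nondecreasing in $\rho$. The case $\rho>\frac12+\ell$ is symmetric. $\square$

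**Theorem 1.** *Given a rational $x\in kP$ with $a^{\mathsf T}x\in\mathbb Z$, one can find in polynomial time*

**(i)** *an integer vector $x'\in kP$ with $f(x')\ge(1-\ell)f(x)$;*

**(ii)** *an integer vector $x''\in2kP$ with $x''\ge\lfloor x\rfloor$.*

*Hence the coverage problem can be approximated in polynomial time within a factor $(3-\sqrt2)/2$, and the cover problem within a factor $2$.*

*Proof.* Let $t\ge1$ be an integer and $u\in tP_s$. The polytope

$$Q(u):=\{U\in tP_s\mid \lfloor u\rfloor\le U\le\lceil u\rceil\}$$

is integer by total unimodularity, and each function $\min\{d_j,U_j\}$ is affine on it. So a linear program finds an integer $U\in Q(u)$ with $f(U)\ge f(u)$.

Write $x=y+z$ as in Proposition 1. If $r=0$, rounding $x$ and $2x$ in this way proves (i) and (ii). So assume $\rho:=r/k>0$.

For (ii), add an integer vector in $Q(2y)$ to an integer vector in $Q(2z)$. Both are nonnegative and $\max\{2y_j,2z_j\}\ge x_j$, so the sum is at least $\lfloor x\rfloor$.

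For (i), put $t_j:=\min\{d_j,x_j\}$ and $\eta_j:=y_j/x_j$. All sums below run over the indices with $t_j>0$. Write $\bar Y_j:=\min\{d_j,Y_j\}$, and for $Y,Z\ge0$ define

$$\Phi(Y,Z):=\sum_jw_j\Big(\bar Y_j+\bar Z_j-\frac{\bar Y_j\bar Z_j}{d_j}\Big).$$

The term in brackets equals $d_j-(d_j-\bar Y_j)(d_j-\bar Z_j)/d_j$. It is therefore nondecreasing in $\bar Y_j$ and $\bar Z_j$, and at most $\min\{d_j,Y_j+Z_j\}$.

The function $\Phi$ is affine in $Y$ on $Q(y)$ and affine in $Z$ on $Q(z)$. Two successive linear programs thus give integer vectors $Y\in Q(y)$ and $Z\in Q(z)$ with $\Phi(Y,Z)\ge\Phi(y,z)$. We have $\bar y_j\ge\eta_jt_j$, $\bar z_j\ge(1-\eta_j)t_j$ and $t_j\le d_j$. So $X^1:=Y+Z$ satisfies

$$f(X^1)\ge\Phi(y,z)\ge\sum_jw_jt_j\big(1-\eta_j(1-\eta_j)\big).$$

Rounding $y/\rho\in kP_{q+1}$ and $z/(1-\rho)\in kP_q$ gives integer vectors $X^2,X^3\in kP$ with

$$f(X^2)\ge\sum_jw_jt_j\Big(1-\frac{(\rho-\eta_j)_+}{\rho}\Big),\qquad f(X^3)\ge\sum_jw_jt_j\Big(1-\frac{(\eta_j-\rho)_+}{1-\rho}\Big).$$

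By Proposition 2, $\sum_ip_if(X^i)\ge(1-\ell)f(x)$. The best of the three vectors proves (i).

For the coverage problem, apply (i) to an optimal solution of (3). For the cover problem, we may assume $d\ne0$. Take $w=\mathbf 1$, find the least $k$ for which (3) equals $\mathbf 1^{\mathsf T}d$, and apply (ii). Binary search finds this $k$, since (3) is nondecreasing in $k$ and a minimum cover, if there is one, has at most $\mathbf 1^{\mathsf T}d$ vectors. In both cases the resulting vector is decomposed by the algorithm of [12]. $\square$

## 3 Circular-ones matrices

A *signed circular-ones matrix* is a matrix whose rows have the form $\pm\chi^I$, where $I$ is a set of cyclically consecutive columns. Such a matrix is nearly totally unimodular with $a=\mathbf 1$ (see [12, Section 3]). We first show that the two slices $P_q$ and $P_{q+1}$ can be programmed independently.

A *difference system with range $M$* has integer variables in $[0,M]$ and constraints of the form $\varphi-\varphi'\le\beta$ with $\beta$ integer. It has *outputs* indexed by a set $T$ if for each $t\in T$ two variables $\varphi_t,\varphi'_t$ are specified such that $\varphi'_t-\varphi_t\in\{0,1\}$ in every solution. These differences form the *output vector* of the solution.

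**Proposition 3.** *Let $S_0$ and $S_1$ be feasible difference systems with range $M$ and outputs indexed by $T$. In time polynomial in their size and $M$, one can construct a signed circular-ones system $Ax\le b$ that includes $\mathbf 0\le x\le\mathbf 1$ and has $T$ among its coordinates, and an integer $q$, with the following property. Every integer solution has $\mathbf 1^{\mathsf T}x=q+s$ for some $s\in\{0,1\}$, called its* type*. The restrictions to $T$ of the integer solutions of type $s$ are exactly the output vectors of $S_s$.*

*Proof.* Take $S_0$ and $S_1$ on disjoint sets of variables and impose both. Add a switch $s\in\{0,1\}$, and variables $\psi_t,\psi'_t\in[0,M]$ for each $t\in T$. Writing $\varphi_{i,t},\varphi'_{i,t}$ for the output variables of $S_i$, impose

$$|\psi_t-\varphi_{0,t}|,\ |\psi'_t-\varphi'_{0,t}|\le Ms,\qquad |\psi_t-\varphi_{1,t}|,\ |\psi'_t-\varphi'_{1,t}|\le M(1-s). \tag{5}$$

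For given $s$, the possible vectors $(\psi'_t-\psi_t)_{t\in T}$ are the output vectors of $S_s$.

We encode this by a zero-one vector $x$. It consists of consecutive blocks, each with a prescribed sum, followed by one last coordinate $s$. Let $q$ be the total of the prescribed sums. The equation $x_j=s$ says that the coordinates other than $x_j$ have sum $q$. It is therefore an equation on a circular interval.

Each variable $\varphi$, including $\psi_t$ and $\psi'_t$, gets a block of $4M$ coordinates with sum $2M$. The first $M$ coordinates have sum $\varphi$, and each of the next $M$ is required to equal $s$. The last $2M$ can always make up the prescribed sum. Up to known constants, both $\varphi$ and $\varphi+Ms$ are now prefix sums of $x$. Hence every constraint of $S_0$, $S_1$ and (5) bounds a difference of two prefix sums, which is plus or minus the sum over an interval.

Finally, each $t\in T$ gets a block of $2M+1$ coordinates with sum $M$. We require its first $M$ coordinates to have sum $\psi_t$, and its first $M+1$ to have sum $\psi'_t$. These are again conditions on differences of prefix sums, and they can be met whenever $\psi'_t-\psi_t\in\{0,1\}$. The middle coordinate of the block equals $\psi'_t-\psi_t$. We identify it with $t$. $\square$

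The next proposition shows that, on average, any solution of a certain difference system behaves like a probability distribution on $L$ labels. For positive integers $K,L,N$ put

$$B:=[0,N-1]^L,\qquad D:=[0,N+2K]^L,\qquad\delta:=2K^2L^2/N.$$

Call $F:D\to\mathbb Z$ *admissible* if $F(p)\le F(p')$ whenever $p\le p'$, and $F(p+K\mathbf 1)=F(p)+1$ whenever both points are in $D$. These are difference constraints.

**Proposition 4.** *Let $\delta<1$. For every admissible $F$ there is a probability vector $\lambda\in\mathbb R^L$ such that, for $p$ uniform in $B$ and every $Z\subseteq[1,L]$,*

$$\big|\,K\cdot\mathbb E\,[F(p+\chi^Z)-F(p)]-\lambda(Z)\,\big|\le\delta. \tag{6}$$

*Proof.* Put $g_i(p):=F(p+\chi^{\{i\}})-F(p)$ and $m_i:=\mathbb E\,g_i(p)$. Let $v\in[0,K]^L$. For $p\in B$, admissibility gives $0\le g_i(p+v)\le1$. At most a fraction $KL/N$ of $B+v$ lies outside $B$. Hence

$$|\mathbb E\,g_i(p+v)-m_i|\le KL/N.$$

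Walk from $p$ to $p+K\mathbf 1$ in $KL$ unit steps and add the increments of $F$. This gives $|1-K\,\mathbf 1^{\mathsf T}m|\le\delta/2$, so $m\ne0$. Walking from $p$ to $p+\chi^Z$ in at most $L$ steps gives

$$\big|\,K\cdot\mathbb E\,[F(p+\chi^Z)-F(p)]-Km(Z)\,\big|\le\delta/2.$$

Take $\lambda:=m/\mathbf 1^{\mathsf T}m$. Then $|Km(Z)-\lambda(Z)|=\lambda(Z)\,|K\,\mathbf 1^{\mathsf T}m-1|\le\delta/2$, and (6) follows. $\square$

We reduce from Label Cover. An instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[1,L]\to[1,L]$ for each edge. A labelling $h:U\cup V\to[1,L]$ *satisfies* the edge $e=uv$, where $u\in U$ and $v\in V$, if $\pi_e(h(u))=h(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labelling. We use the following consequence of the PCP theorem [4] and parallel repetition [18]: *for every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\zeta$.*

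**Theorem 2.** *Fix $0<\varepsilon<1$ and an integer $K\ge1$. Consider instances in which $A$ is a signed circular-ones matrix, $P$ is a zero-one polytope, $d$ is a zero-one vector and $w=\mathbf 1$.*

**(i)** *It is NP-hard to distinguish instances in which two integer vectors in $P$ cover $d$ from instances in which any two cover at most a fraction $(3-\sqrt2)/2+\varepsilon$ of $d$.*

**(ii)** *It is NP-hard to distinguish instances in which $2K$ integer vectors in $P$ cover $d$ from instances in which more than $(4-\varepsilon)K$ are needed.*

**(iii)** *In both (i) and (ii), there is an instance of the second kind for which some $x\in2KP$ has $x\ge d$ and $\mathbf 1^{\mathsf T}x\in\mathbb Z$. In the case of (i) we take $K=1$.*

*Proof.* For (i) put $K=1$. Choose a rational $\theta\in(0,\frac12)$ close to $1-1/\sqrt2$, and a small $\zeta>0$. Take a Label Cover instance with the corresponding $L$. Then choose $N$ so large that $\delta$ is small. All these constants depend only on $\varepsilon$ and $K$.

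*Construction.* The system $S_1$ asks for an admissible function $F_u$ for each $u\in U$. The system $S_0$ asks for an admissible function $G_v$ for each $v\in V$. Both have range $M:=N+2K$.

A *test* is a tuple $(e,Z,p,p')$ whose four entries are drawn independently. The edge $e=uv$ is uniform in $E$, and $p,p'$ are uniform in $B$. To draw $Z\subseteq[1,L]$, first choose the *bias* $\theta$ or $1-\theta$, each with probability $\frac12$. Then put each label in $Z$ independently, with probability equal to the bias. Let $T$ list all tests, with multiplicities proportional to their probabilities. It can be taken of size $O(|E|)$.

The outputs of a test are

$$F_u(p+\chi^{\pi_e^{-1}(Z)})-F_u(p)\quad\text{in }S_1,\qquad G_v(p'+\chi^{\bar Z})-G_v(p')\quad\text{in }S_0, \tag{7}$$

where $\bar Z:=[1,L]\setminus Z$. By admissibility they lie in $\{0,1\}$. Apply Proposition 3 and put $d:=\chi^T$.

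*Vectors from labellings.* For a labelling $h$ and $j\in[0,K-1]$, the functions

$$F_u(p):=\Big\lfloor\frac{p_{h(u)}+j}{K}\Big\rfloor,\qquad G_v(p):=\Big\lfloor\frac{p_{h(v)}+j}{K}\Big\rfloor$$

are admissible and take values in $[0,M]$. So both systems are feasible, and $h$ gives $K$ integer vectors of each type. Since $\sum_{j=0}^{K-1}\lfloor(i+j)/K\rfloor=i$ for integer $i$, the sum of these $2K$ vectors has the entry

$$\chi^Z_{\pi_e(h(u))}+\chi^{\bar Z}_{h(v)} \tag{8}$$

at the test $(e,Z,p,p')$. If $h$ satisfies every edge, this entry is always $1$, and $d$ is covered.

From now on, assume that the Label Cover instance has value at most $\zeta$.

*Proof of (i).* Take two integer vectors in $P$. We bound the probability that both are zero at a random test.

Suppose both have type $1$, and condition on the bias being $\theta$. For any probability vector $\lambda$, the expectation of $\lambda(\pi_e^{-1}(Z))$ is then $\theta$. By (6), each vector covers the test with probability at most $\theta+\delta$. So the uncovered fraction of all tests is at least

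$$\tfrac12(1-2\theta)-\delta. \tag{9}$$

If both have type $0$, the same bound follows from the bias $1-\theta$.

Now suppose the types differ. Proposition 4 gives probability vectors $\lambda_u$ for the functions $F_u$ of the vector of type $1$. It gives $\mu_v$ for the functions $G_v$ of the vector of type $0$. For fixed $e$ and $Z$, the two outputs in (7) are independent. So both vanish with probability at least

$$\big(1-\lambda_u(\pi_e^{-1}(Z))\big)\,\mu_v(Z)-2\delta.$$

Draw a labelling $h$ by choosing the labels independently according to the $\lambda_u$ and $\mu_v$. The product above is the probability that $\pi_e(h(u))\notin Z$ and $h(v)\in Z$. If $h$ does not satisfy $e$, this event has probability $\theta(1-\theta)$ over $Z$, under either bias. Hence the uncovered fraction is at least

$$\theta(1-\theta)(1-\zeta)-2\delta. \tag{10}$$

At $\theta=1-1/\sqrt2$ we have $\frac12(1-2\theta)=\theta(1-\theta)=\ell$. So the constants can be chosen to make both (9) and (10) at least $\ell-\varepsilon$. This proves (i).

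*Proof of (ii).* Choose $\delta\le\varepsilon/16$ and $\zeta<(\varepsilon/8)^2$. Suppose that $r$ vectors of type $1$ and $r'$ vectors of type $0$ cover $d$, where $r+r'\le(4-\varepsilon)K$. The tests with $Z=[1,L]$ and $Z=\emptyset$ show that $r,r'\ge1$. Put

$$\alpha:=K/r-\delta,\qquad\alpha':=K/r'-\delta.$$

Both numbers are positive, and

$$\alpha+\alpha'\ge\frac{4K}{r+r'}-2\delta\ge1+\frac\varepsilon8. \tag{11}$$

Apply Proposition 4 to the function $F_u$ of each vector of type $1$, and let $\lambda_u$ be the average of the $r$ resulting probability vectors. Define $\mu_v$ likewise from the vectors of type $0$.

Fix an edge $e=uv$, and write $\lambda(Z):=\lambda_u(\pi_e^{-1}(Z))$ and $\mu:=\mu_v$. For each $Z$, either the vectors of type $1$ cover the tests $(e,Z,p,p')$ for all $p$, or those of type $0$ cover them for all $p'$. Otherwise some pair $(p,p')$ is uncovered. By (6),

$$\lambda(Z)\ge\alpha\quad\text{or}\quad\mu(\bar Z)\ge\alpha'\qquad\text{for every }Z. \tag{12}$$

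Order the labels so that those with $\lambda_i\le\mu_i$ come first. Every initial segment $Z$ then has $\lambda(Z)\le\mu(Z)$. Let $Z$ be the longest initial segment with $\lambda(Z)<\alpha$. By (12), $\mu(\bar Z)\ge\alpha'>0$, so there is a next label $i$. We obtain

$$\alpha+\alpha'\le\lambda(Z\cup\{i\})+1-\mu(Z)\le1+\min\{\lambda_i,\mu_i\}.$$

The last step uses the two initial segments $Z$ and $Z\cup\{i\}$. By (11), $\lambda_i\mu_i\ge(\varepsilon/8)^2$. So a labelling drawn from the $\lambda_u$ and $\mu_v$ satisfies each edge with probability greater than $\zeta$, a contradiction.

*Proof of (iii).* Take $L\ge1/\zeta$. Let the Label Cover instance have two vertices joined by $L$ parallel edges, whose maps are the cyclic shifts of $[1,L]$. Its value is $1/L$, so the bounds just proved apply. Average the sum of the $2K$ vectors belonging to $h$ over all labellings $h$. The result is a vector $x\in2KP$ with $\mathbf 1^{\mathsf T}x=K(2q+1)$. By (8), its entry at each test is $|Z|/L+|\bar Z|/L=1$. $\square$

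Thus both approximation factors in Theorem 1 are optimal unless $\mathrm P=\mathrm{NP}$. Since $K$ is arbitrary, the factor $2$ cannot be improved even when an additive constant is allowed. By (iii), the constants in parts (i) and (ii) of Theorem 1 are optimal regardless of running time.

## 4 Applications

In the three applications of [12], the polytope $P$ is the convex hull of a family of sets closed under taking subsets. With $d=\mathbf 1$, the coverage problem asks for a $k$-colourable subset of maximum weight.

### 4.1 Proper circular-arc graphs

Let $V$ be a finite set of points on a circle, $\mathcal I$ a family of circular intervals of $V$, and $\beta$ a positive integer. The *load* of $X\subseteq V$ is $\max_{I\in\mathcal I}|X\cap I|$. A set is *independent* if its load is at most $\beta$. It is *$k$-colourable* if it can be partitioned into $k$ independent sets.

For $\beta=1$ this includes the stable sets of every proper circular-arc graph [12, Section 4.1]. If $\mathcal I$ consists of the intersections of $V$ with all arcs of one length, the graph is a unit circular-arc graph. For interval graphs, a $k$-colourable subgraph of maximum weight can be found in polynomial time [3]. On the circle this is NP-hard.

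**Theorem 3.** *Fix $\beta\ge1$. Finding a $k$-colourable set of maximum weight, with $k$ part of the input, is NP-hard. This holds even if $\mathcal I$ is given by all arcs of one length and every weight is $1$ or $3$.*

*Proof.* We reduce from Vertex Cover. Let $H$ have vertex set $[1,n]$ and edges $e_1,\dots,e_m$, where $m\ge1$. We ask for a vertex cover of size $\kappa$, where $0<\kappa<n$. By taking $\beta$ disjoint copies of the graph, we may assume that $\beta$ divides $\kappa$. Put

$$k:=m+\kappa/\beta,\qquad R:=2\beta+n+1,\qquad T:=m+2.$$

The circle has length $TR$. For $t\in[0,T-1]$ and $j\in[1,R]$, the position $tR+j$ lies in *round* $t$ and *column* $j$. A *window* is a set of $R$ cyclically consecutive positions. We place the following points.

- **(a)** In round $0$, $m$ points in each of the columns $1,3,\dots,2\beta-1$.
- **(b)** In each round $1,\dots,m+1$, $m$ points in each of the columns $2,4,\dots,2\beta-2$.
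- **(c)** In each round $t\in[1,m]$, $m-t$ points in column $2\beta$ and $t-1$ points in column $R$.
- **(d)** In every round, one point in the *vertex column* $2\beta+v$, for each vertex $v$.

Displace the points by distinct nonnegative amounts smaller than $\frac14$, and use arcs of length $R-\frac12$. A set is then independent exactly when it has at most $\beta$ points in each window.

The points in (a)–(c) have weight $3$. So do the two points of round $t\in[1,m]$ in the columns of the ends of $e_t$. All other points have weight $1$. Let $W$ be the number of points of weight $3$. We claim that weight

$$T\beta k-m+2W \tag{13}$$

can be reached if and only if $H$ has a vertex cover of size $\kappa$.

Let $X$ be $k$-colourable. Suppose it omits $j$ points of (a)–(c), and $j'\ge j$ points of weight $3$. Every window contains at most $\beta k=\beta m+\kappa$ points of $X$. Round $0$ has $\beta m$ points of (a)–(c), and each round in $[1,m]$ has $\beta m-1$. The points (d) of round $m+1$ lie in one window with the $\beta m$ points (a). So $X$ has at most $T\kappa+m+2j$ points of (d).

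There are $T\beta m-2m$ points in (a)–(c), so $|X|\le T\beta k-m+j$. The weight of $X$ is $|X|+2(W-j')$. It therefore reaches (13) only if $j'=0$ and $|X|=T\beta k-m$.

Assume this is the case. Each colour class has at most $T\beta$ points, so at least $k-m=\kappa/\beta$ classes have exactly $T\beta$. Such a class has exactly $\beta$ points in every window. Comparing consecutive windows shows that it has equally many points at positions $i$ and $i+R$, for every $i$. Only the vertex columns are occupied in every round, so the class consists of $\beta$ entire vertex columns.

Thus $X$ contains the entire columns of a set $C$ of $\kappa$ vertices. In round $t\in[1,m]$ it has at most $\kappa+1$ points of (d), and these include both ends of $e_t$. Hence $C$ is a vertex cover.

Conversely, let $C$ be a vertex cover of size $\kappa$. Group its columns into $\kappa/\beta$ colour classes of $\beta$ columns each. For each $t\in[1,m]$, choose $v_t\notin C$ with $e_t\subseteq C\cup\{v_t\}$, and form one more class from

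- one point at each position used in (a) and (b);
- one point of column $2\beta$ in each of the rounds $1,\dots,t-1$;
- the point of round $t$ in the column of $v_t$;
- one point of column $R$ in each of the rounds $t+1,\dots,m$.

These $m$ classes can be taken disjoint, and together they use all points of (a)–(c). Visit the points of one of them in order of column, and within a column in order of round, and then return to the first. This closed walk goes $\beta$ times around the circle, and every step advances at least $R$ positions. So each window contains at most $\beta$ points of the class. The $k$ classes contain all points of weight $3$ and have $T\beta k-m$ points in total. Their weight is (13). $\square$

### 4.2 Packet scheduling for smart antennas

A set of users can share a time slot exactly when no arc of the beam width contains more than two of them [12, Section 4.2]. By Theorem 3 with $\beta=2$, serving users of largest total priority in $k$ slots is NP-hard, already with two priority levels. We now show that one priority level is tractable, for every $\beta$ and $\mathcal I$. The last step of the proof, a split into classes of two consecutive sizes, follows Orlin, Bonuccelli and Bovet [17] and Gijswijt [12].

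**Proposition 5.** *Let $N=qk+r\ge1$ with $0\le r<k$. Then $V$ has a $k$-colourable subset of size $N$ if and only if it has both a subset $X$ of size $N$ and load at most $\beta k$, and a subset $Y$ of size $r(q+1)$ and load at most $\beta r$.*

*Proof.* For necessity, note that the $r$ largest colour classes have at least $r(q+1)$ points together.

For sufficiency, we use that a set of size $js$ and load at most $\beta j$ is $j$-colourable. Indeed, its characteristic vector lies in $jP_s$, where $P$ is the convex hull of the independent sets. This settles the case $r=0$. Let $r>0$, and put $K:=\beta k$, $J:=\beta r$ and $N':=r(q+1)\le N$. Delete points until $V$ is minimal subject to containing such sets $X$ and $Y$. We show that $V$ then has size $N$ and is $k$-colourable.

We may assume that $\mathcal I$ contains all singletons. Identify $V$ with $\mathbb Z/n\mathbb Z$. Lift each $I\in\mathcal I$ to an interval of $|I|$ integers, together with its translates by multiples of $n$. Let $\phi(p)$ be the least integer above $p$ that lies in no lifted interval with $p$. Then $\phi$ is nondecreasing. List the lift of $X$ as an increasing sequence $(X_i)_{i\in\mathbb Z}$, so that $X_{i+N}=X_i+n$, and do the same for $Y$. The load conditions become

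$$X_{i+K}\ge\phi(X_i),\qquad Y_{j+J}\ge\phi(Y_j). \tag{14}$$

Suppose $n>N$, and choose a point $v\notin Y$. By minimality, every possible $X$ contains $v$. Repeatedly decrease some $X_i$, with its translates, by one, as long as the sequence stays strictly increasing and satisfies (14). If this went on forever, every term would move, and $v$ would at some moment be vacated. So the process stops, and then

$$X_i>X_{i-1}+1\quad\Longrightarrow\quad X_i=\phi(X_{i-K}). \tag{15}$$

Put $\iota(p):=\max\{i\mid X_i\le p\}$. We claim that

$$p'\ge\phi(p)\ \text{ and }\ p'\notin X\quad\Longrightarrow\quad\iota(p')\ge\iota(p)+K. \tag{16}$$

Indeed, for $i:=\iota(p')+1$, (15) gives $\phi(X_{i-K})=X_i>\phi(p)$, and hence $p<X_{i-K}$.

Now move $Y$ into $X$ by setting

$$i_j:=\min_{t\ge0}\big(\iota(Y_{j+t})-t\big).$$

The minimum exists because $N'\le N$. The sequence $(i_j)$ is strictly increasing, and $i_{j+N'}=i_j+N$. We show that $X_{i_{j+J}}\ge\phi(X_{i_j})$. Let $t$ be the least minimizer in the definition of $i_{j+J}$.

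- If $Y_{j+J+t}\notin X$, then (16) gives $i_{j+J}\ge\iota(Y_{j+t})+K-t\ge i_j+K$, and (14) applies.
- If $Y_{j+J+t}\in X$, then $t=0$, since otherwise $t-1$ would also be a minimizer. So $X_{i_{j+J}}=Y_{j+J}\ge\phi(Y_j)\ge\phi(X_{i_j})$.

Thus $X$ itself has a subset of size $N'$ and load at most $J$. This contradicts the minimality of $V$.

Hence $V=X$, and $\phi(p)\le p+K$ for all $p$. Define

$$Y'_j:=\min_{t\ge0}\,(Y_{j-tJ}+tK).$$

The minimum exists because $N'K>NJ$. The sequence $(Y'_j)$ is strictly increasing and lists a set $Y'$ of size $N'$. From $Y'_{j+J}=\min\{Y_{j+J},\,Y'_j+K\}$ and $Y'_j\le Y_j$ we get

$$\phi(Y'_j)\le Y'_{j+J}\le Y'_j+K.$$

By the first inequality, $Y'$ has load at most $J$, so it is $r$-colourable. By the second, any $K$ consecutive integers include at least $J$ members of $Y'$. So $V\setminus Y'$ has load at most $K-J$. It has $(k-r)q$ points, and is therefore $(k-r)$-colourable. $\square$

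**Theorem 4.** *Given $V$, $\mathcal I$, $\beta$ and $k$, a $k$-colourable subset of maximum size can be found and coloured in polynomial time.*

*Proof.* Each condition in Proposition 5 asks whether a totally unimodular system is feasible. Find the largest $N$ for which both hold, and delete points as long as both remain true. By the proof above, the remaining set has size $N$ and is $k$-colourable. The algorithm of [12] colours it. $\square$

### 4.3 Edge colouring nearly bipartite graphs

A graph is *nearly bipartite* if deleting one vertex makes it bipartite. Its chromatic index can be computed in polynomial time (see [12, Section 4.3]). Here the coverage problem asks for $k$ disjoint matchings of largest total size. For $k=2$ this is NP-hard in general graphs (see [1]), and Mkrtchyan [16] proved hardness in bipartite graphs under additional constraints on the colours. We show that one extra edge suffices, without such constraints. The idea of two commodities competing for edges goes back to Even, Itai and Shamir [8].

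**Theorem 5.** *Finding two disjoint matchings of maximum total size is NP-hard for simple graphs that become bipartite when one edge is deleted.*

*Proof.* Let $D$ be a digraph on $n$ vertices, without loops or parallel arcs, and let $s_1,t_1,s_2,t_2$ be distinct vertices. It is NP-complete to decide whether $D$ has arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [10].

For each vertex $v$, take a copy of $K_{3,3}$ with a plus side containing a vertex $v^+$ and a minus side containing a vertex $v^-$. Delete the edge $v^+v^-$, and call the result the *gadget* of $v$. For each arc $uv$, add the edge $u^+v^-$. Finally add vertices $p_1,p_2,o$ and the edges

$$p_1t_1^+,\qquad p_2s_2^-,\qquad os_1^-,\qquad ot_2^+.$$

Deleting $ot_2^+$ leaves a bipartite graph. There are $6n+3$ vertices. We claim that the two paths exist if and only if there are two disjoint matchings of size $3n+1$.

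Each such matching misses exactly one vertex. Since $p_1$ and $p_2$ have degree one, one matching $M_1$ misses $p_2$, and the other, $M_2$, misses $p_1$. So $M_1$ contains $p_1t_1^+$, and counting plus and minus vertices shows that it contains $os_1^-$. The same count within a gadget shows that $v^-$ is matched outside its gadget exactly when $v^+$ is. Starting at $s_1$ and following the arcs whose edges are in $M_1$, we therefore reach $t_1$. Likewise $M_2$ gives a path from $s_2$ to $t_2$. The two paths are arc-disjoint.

Conversely, let the paths be given. Put the edges of the first path, with $os_1^-$ and $p_1t_1^+$, in $M_1$. Put those of the second, with $p_2s_2^-$ and $ot_2^+$, in $M_2$. In each gadget, each $M_i$ must still match either all six vertices or the $4$-cycle that avoids $v^+$ and $v^-$.

The gadget has two disjoint perfect matchings, and so does the $4$-cycle. A perfect matching of the gadget uses just one edge of the $4$-cycle, so it is disjoint from some perfect matching of the $4$-cycle. Hence $M_1$ and $M_2$ can be completed disjointly in every case. $\square$
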